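\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of a Distributional Bellman Equation}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent
{\bf Abstract.} B\"auerle, G\"oll and Ja\'skiewicz showed that, in a finite Markov Decision Process (MDP), every upper semicontinuous functional of the joint law of terminal state and accumulated reward can be maximized by a Bellman equation on a space of distributions. We prove their theorem in two short steps: one application of the Weierstrass theorem and one chain of inequalities. The proof needs no regularity of the value functions, no maximum or selection theorem, and no prior reduction to Markov policies. The same two steps work for compact state and action spaces.

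\section{Introduction}

The expected total reward of an MDP can be maximized by a backward recursion over the states, see \cite{puterman,br11}. For criteria which are nonlinear in the law of the reward this is in general no longer possible. A standard remedy is to take the law of the process as the new state, which makes the control problem deterministic. This idea appears in \cite{witsenhausen} and is basic in mean-field control, see \cite{phamwei,carmona}. A different approach, for functionals with certain indifference properties, is the distributional dynamic programming of \cite{pires}.

\cite{bgj} apply the idea to an arbitrary upper semicontinuous functional $H$ of the joint law of terminal state and accumulated reward. Their main result (Theorem 2.4 there, numbered 2.3 in an earlier version) says that a recursion over distributions gives the optimal value, that it has maximizers, and that these yield an optimal policy. Their proof consists of three inductions. A forward induction, together with a converse, identifies the terminal laws of history-dependent policies with those of a lifted model. A backward induction writes the value functions as suprema over sequences of lifted actions. A second backward induction shows that the value functions are upper semicontinuous and that maximizers exist. At each stage it invokes a theorem on parametric maximization, Proposition 2.4.3 in \cite{br11}. We know of no other proof. The subsequent paper \cite{bv} refers to \cite{bgj} for the dynamic programming theory.

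In this paper we observe that the third induction can be dropped and that only a one-step identity is needed from the first. Since the lifted model is deterministic, a maximizer is simply the first action of a best action sequence, and such a sequence exists by the Weierstrass theorem. Optimality then holds because the value functions, evaluated along the marginal laws of any policy, cannot increase.

The theorem is due to \cite{bgj}, and the tools we use are classical. The formula for the value functions as suprema over action sequences is taken from their proof, where it serves only to identify the optimal value. Maximizing over whole action sequences is a familiar way to prove existence in deterministic control. Conditioning the action on the current state is the device of \cite{derman}, also used by \cite{bgj}. Our chain of inequalities is a verification argument like that of Theorem 3.2 in \cite{phamwei}, where only feedback controls are admitted and the existence of optimizers is assumed. Finally, the state-action laws of Section \ref{sec:compact} are the variables of the linear programming approach to MDPs, see \cite{altman}. \cite{mannor} use them on the reward-augmented state space to show that mean-variance optima are attained, and they serve as lifted actions in \cite{carmona}.

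Our {\em contributions} are therefore: (i) a shorter and more elementary proof of the full theorem, and (ii) the observation that this proof carries over to compact spaces. There it gives Theorem 3.1 of \cite{bgj} and also allows $H$ to depend on the law of the accumulated reward.

We end with an {\em outline}. Section \ref{sec:model} contains the finite model, the theorem and its proof. Section \ref{sec:compact} treats compact state and action spaces and is not needed for the finite case.

\section{The model}\label{sec:model}

For a finite set $Y$, let $P(Y)\subset\R^Y$ be the simplex of probability distributions on $Y$. The only outside result used in the proof is the {\em Weierstrass theorem}: an upper semicontinuous function from a non-empty compact metric space to $[-\infty,\infty)$ attains its supremum.

Fix a horizon $N\in\N$ and the following data:
\begin{itemize}
\item[(i)] non-empty finite sets $E$ of states and $A$ of actions,
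\item[(ii)] a reward function $r:E\times A\to\R$,
\item[(iii)] transition probabilities $q(\cdot|x,a)\in P(E)$,
\item[(iv)] an initial distribution $\nu\in P(E)$.
\end{itemize}
A policy $\sigma=(\sigma_n)_{n=0}^{N-1}$ assigns to each history $h_n=(x_0,a_0,\ldots,x_n)$ a distribution $\sigma_n(\cdot|h_n)\in P(A)$. Let $\Pi_N$ be the set of all policies. Under $\sigma$, the trajectory $(X_0,A_0,\ldots,X_N)$ has the law
$$
\PP^\sigma_\nu(h_N)=\nu(x_0)\prod_{n=0}^{N-1}\sigma_n(a_n|h_n)\,q(x_{n+1}|x_n,a_n).
$$
Put $R_{-1}:=0$, $R_n:=R_{n-1}+r(X_n,A_n)$ for $0\le n<N$, and
$$
Z_n:=(X_n,R_{n-1}),\qquad n=0,\ldots,N.
$$
Let $S\subset\R$ be any finite set containing $0$ and all values of $R_0,\ldots,R_{N-1}$, and set $\ZZ:=E\times S$. We write $F_n^\sigma\in P(\ZZ)$ for the law of $Z_n$ under $\PP_\nu^\sigma$. Every policy has $F_0^\sigma=F_0:=\nu\otimes\delta_0$. Given $H:P(\ZZ)\to[-\infty,\infty)$, the problem is
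\begin{equation}\label{eq:problem}
\sup_{\sigma\in\Pi_N}H(F_N^\sigma).
\end{equation}
A terminal reward $g(X_N)$ can be included in $H$.

For $z=(x,s)\in\ZZ$ and $a\in A$ with $s+r(x,a)\in S$, let
$$
p(\cdot|z,a):=q(\cdot|x,a)\otimes\delta_{s+r(x,a)}.
$$
The other pairs $(z,a)$ never occur as values of $(Z_n,A_n)$, and for them we choose $p(\cdot|z,a)\in P(\ZZ)$ arbitrarily. Summing the law of the trajectory over the histories with $Z_n=z$ shows that $p$ is the transition law of $(Z_n)$ under every policy:
\begin{equation}\label{eq:transition}
\PP_\nu^\sigma(Z_n=z,A_n=a,Z_{n+1}=z')=\PP_\nu^\sigma(Z_n=z,A_n=a)\,p(z'|z,a).
\end{equation}

The {\em lifted MDP} has states $F\in P(\ZZ)$, actions $\pi\in\Pi^M:=P(A)^{\ZZ}$, and the deterministic transition
$$
T^\pi(F)(z'):=\sum_{z,a}F(z)\,\pi(a|z)\,p(z'|z,a).
$$
Its value functions are defined by the {\em distributional Bellman equation}
\begin{equation}\label{eq:bellman}
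J_N:=H,\qquad J_n(F):=\sup_{\pi\in\Pi^M}J_{n+1}(T^\pi(F)),\quad 0\le n<N.
\end{equation}
There is a single hypothesis.
\begin{description}
\item[(C1)] $H$ is upper semicontinuous on $P(\ZZ)$.
\end{description}

\begin{theorem}[\citealp{bgj}]\label{theo:main}
Under (C1) the following statements hold.
\begin{itemize}
\item[a)] $J_0(F_0)=\sup_{\sigma\in\Pi_N}H(F_N^\sigma)$.
\item[b)] For every $n<N$ and $F\in P(\ZZ)$, the supremum in \eqref{eq:bellman} is attained at some $f_n^*(F)\in\Pi^M$.
\item[c)] Take any such maximizers. Starting from $F_0$, put $\pi_n^*:=f_n^*(F_n)$ and $F_{n+1}:=T^{\pi_n^*}(F_n)$. Then the policy $\sigma^*$ given by
$$
\sigma_n^*(a|h_n):=\pi_n^*\Big(a\,\Big|\,x_n,\sum_{k=0}^{n-1}r(x_k,a_k)\Big),\qquad 0\le n<N,
$$
is optimal for \eqref{eq:problem}.
\end{itemize}
\end{theorem}

\begin{proof}
Part b): Fix $n$ and $F$. Substituting \eqref{eq:bellman} repeatedly into itself gives
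\begin{equation}\label{eq:unrolled}
J_n(F)=\sup_{(\pi_n,\ldots,\pi_{N-1})}H\big(T^{\pi_{N-1}}\circ\cdots\circ T^{\pi_n}(F)\big).
\end{equation}
The argument of $H$ is polynomial in $(\pi_n,\ldots,\pi_{N-1})$, which ranges over a finite product of simplices. By (C1) and the Weierstrass theorem, some sequence attains the supremum. For this sequence,
$$
J_n(F)=H\big(T^{\pi_{N-1}}\circ\cdots\circ T^{\pi_n}(F)\big)\le J_{n+1}(T^{\pi_n}(F))\le J_n(F)
$$
by \eqref{eq:bellman}. So we can take $f_n^*(F):=\pi_n$.

Parts a), c): For any policy $\sigma$, let $\pi_n^\sigma(a|z):=\PP_\nu^\sigma(A_n=a|Z_n=z)$, with $\pi_n^\sigma(\cdot|z)\in P(A)$ arbitrary if $F_n^\sigma(z)=0$. Summing \eqref{eq:transition} over $z$ and $a$ gives $F_{n+1}^\sigma=T^{\pi_n^\sigma}(F_n^\sigma)$. Hence, by \eqref{eq:bellman},
\begin{equation}\label{eq:chain}
J_0(F_0)\ge J_1(F_1^\sigma)\ge\cdots\ge J_N(F_N^\sigma)=H(F_N^\sigma).
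\end{equation}
For $\sigma=\sigma^*$ we may take $\pi_n^\sigma=\pi_n^*$. Then $(F_n^{\sigma^*})$ obeys the recursion that defines $(F_n)$, so the two sequences coincide. Since $\pi_n^*$ is a maximizer at $F_n$, equality holds throughout \eqref{eq:chain}.
\end{proof}

The following remarks compare this with \cite{bgj}. None of them is used in the proof.

\begin{remark}
Our conventions on $S$ and $p$ settle a small point of definition. In \cite{bgj}, $S$ is the set of values of $R_0,\ldots,R_{N-1}$ and $R_{N-1}+g(X_N)$, and pairs with $s+r(x,a)\notin S$ contribute nothing to $T^\pi$. For $r\equiv1$ and $g\equiv0$ this gives $S=\{1,\ldots,N\}$, so that $F_0\notin P(E\times S)$ and $T^\pi$ loses the mass at $s=N$.

If $0$ is missing from $S$, we add it and put $H=-\infty$ on distributions that charge the new points. This preserves (C1) and all values $H(F_N^\sigma)$. Our $T^\pi(F)$ equals theirs whenever theirs is a probability distribution. One may instead allow the loss of mass, setting $p=0$ at the exceptional pairs and taking $H$ upper semicontinuous on subprobability vectors. The proof is then unchanged.
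\end{remark}

\begin{remark}
The reduction to Markov policies, from which the original proof starts, now follows from the theorem. Given $\sigma$, let $H$ be the indicator function of the single point $F_N^\sigma$. It satisfies (C1), and so part c) yields a policy that uses only $n$ and $Z_n$ and has terminal law $F_N^\sigma$.

The Weierstrass theorem for a simplex is also a special case, so an argument of this kind cannot be avoided. Indeed, for $N=1$, $E=A$, $r\equiv0$, $S=\{0\}$ and $q(\cdot|x,a)=\delta_a$, part b) says that every upper semicontinuous function on $P(E)$ has a maximum point.
\end{remark}

\begin{remark}
The route through Proposition 2.4.3 in \cite{br11} also gives upper semicontinuous $J_n$ and Borel measurable $f_n^*$. The theorem asserts neither, but both can be read off from \eqref{eq:unrolled} by standard arguments.

For a non-empty closed set $C\subset\Pi^M$, let $J_n^C(F)$ be the maximum in \eqref{eq:unrolled} under the restriction $\pi_n\in C$. The set $\{J_n^C\ge t\}$ is the projection of a compact set of tuples $(F,\pi_n,\ldots,\pi_{N-1})$. Thus $J_n^C$, and in particular $J_n$, is upper semicontinuous. As in part b), $J_n^C(F)=J_n(F)$ holds exactly when $C$ contains a maximizer at $F$.

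Now let $\gamma:[0,1]\to\Pi^M$ be continuous and onto, for instance a Peano curve in $[0,1]^{\ZZ\times A}$ followed by the nearest point projection. Let $\tau(F)$ be the least $u$ for which $\gamma(u)$ is a maximizer at $F$. It exists because $J_{n+1}$ is upper semicontinuous. The sets $\{\tau\le u\}=\{J_n^{\gamma([0,u])}=J_n\}$ are Borel, so $f_n^*:=\gamma\circ\tau$ is a Borel maximizer.
\end{remark}

\section{The compact case}\label{sec:compact}

The two steps also work beyond finite models. Now let $\ZZ$ and $A$ be non-empty compact metric spaces, and give all spaces of Borel probability measures the weak topology. Consider an MDP $(Z_n,A_n)$ with initial law $F_0\in P(\ZZ)$, transition kernel $p$ and running reward $c:\ZZ\times A\to\R$. A policy is a sequence of Borel kernels $\sigma_n(\cdot|z_0,a_0,\ldots,z_n)$ on $A$, and $F_n^\sigma$ is again the law of $Z_n$. The problem is
\begin{equation}\label{eq:problem2}
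\sup_{\sigma\in\Pi_N}\Big\{H(F_N^\sigma)+\sum_{n=0}^{N-1}\EE^\sigma[c(Z_n,A_n)]\Big\}.
\end{equation}
In addition to (C1) we require continuity of the data.
\begin{description}
\item[(C2)] The function $c$ and the map $(z,a)\mapsto p(\cdot|z,a)\in P(\ZZ)$ are continuous.
\end{description}

Let $\Pi^M$ be the set of Borel kernels from $\ZZ$ to $A$, and write $F\otimes\pi$ for the measure $F(dz)\pi(da|z)$. For $m\in P(\ZZ\times A)$, let $\bar m$ be its marginal on $\ZZ$, and put
$$
c(m):=\int c\,dm,\qquad Qm:=\int p(\cdot|z,a)\,m(dz,da).
$$
Under (C2), each of $\bar m$, $c(m)$ and $Qm$ is continuous in $m$. With $T^\pi(F):=Q(F\otimes\pi)$, the Bellman equation reads
\begin{equation}\label{eq:bellman2}
J_N:=H,\qquad J_n(F):=\sup_{\pi\in\Pi^M}\big\{c(F\otimes\pi)+J_{n+1}(T^\pi(F))\big\}.
\end{equation}
We use two textbook facts, see Chapter 7 in \cite{bs}. The space $P(\ZZ\times A)$ is compact and metrizable, and each of its elements has a disintegration $m=\bar m\otimes\pi$ with $\pi\in\Pi^M$.

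\begin{theorem}\label{theo:compact}
Under (C1) and (C2) the following statements hold.
\begin{itemize}
\item[a)] $J_0(F_0)$ equals the supremum in \eqref{eq:problem2}.
\item[b)] For every $n<N$ and $F\in P(\ZZ)$, the supremum in \eqref{eq:bellman2} is attained at some $f_n^*(F)\in\Pi^M$.
\item[c)] Take any such maximizers, and put $\pi_n^*:=f_n^*(F_n)$ and $F_{n+1}:=T^{\pi_n^*}(F_n)$. Then $\sigma_n^*(\cdot|z_0,a_0,\ldots,z_n):=\pi_n^*(\cdot|z_n)$ defines an optimal policy for \eqref{eq:problem2}.
\end{itemize}
\end{theorem}

\begin{proof}
Part b): As $\pi$ varies, $F\otimes\pi$ runs through all $m$ with $\bar m=F$. Substituting \eqref{eq:bellman2} into itself therefore gives
$$
J_n(F)=\sup\Big\{\sum_{k=n}^{N-1}c(m_k)+H(Qm_{N-1})\Big\},
$$
where the supremum is over all $(m_n,\ldots,m_{N-1})$ with $\bar m_n=F$ and $\bar m_{k+1}=Qm_k$ for $n\le k<N-1$. These sequences form a non-empty closed subset of the compact space $P(\ZZ\times A)^{N-n}$, and the objective is upper semicontinuous. Take a maximum point and write $m_n=F\otimes\pi$. The remaining terms are admissible for $J_{n+1}(T^\pi(F))$, so
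$$
J_n(F)\le c(F\otimes\pi)+J_{n+1}(T^\pi(F))\le J_n(F).
$$

Parts a), c): For any policy $\sigma$, write the law of $(Z_n,A_n)$ as $F_n^\sigma\otimes\pi_n^\sigma$. Since $p$ is the transition kernel, $F_{n+1}^\sigma=T^{\pi_n^\sigma}(F_n^\sigma)$, and \eqref{eq:bellman2} gives
$$
J_n(F_n^\sigma)\ge\EE^\sigma[c(Z_n,A_n)]+J_{n+1}(F_{n+1}^\sigma).
$$
Applying this for $n=0,\ldots,N-1$ in turn bounds the objective of $\sigma$ by $J_0(F_0)$. For $\sigma=\sigma^*$ we may take $\pi_n^\sigma=\pi_n^*$. Then $F_n^{\sigma^*}=F_n$ for all $n$, and each step is an equality.
\end{proof}

\begin{example}
Two choices of the data are of particular interest.
\begin{itemize}
\item[a)] Let $\ZZ=E$ be finite, $p=q$, $c=r$ and $F_0=\nu$. Then (C2) means that $q$ and $r$ are continuous in the action, and Theorem \ref{theo:compact} is Theorem 3.1 of \cite{bgj}. Here the accumulated reward enters only through its mean.
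\item[b)] Let $E$ and $A$ be compact metric spaces, $q$ weakly continuous and $r$ continuous. Put $M:=\max|r|$ and $S:=[-NM,NM]$, and let $\kappa:\R\to S$ be the nearest point projection. Choose $\ZZ=E\times S$, $F_0=\nu\otimes\delta_0$, $c=0$ and
$$
p(\cdot|x,s,a)=q(\cdot|x,a)\otimes\delta_{\kappa(s+r(x,a))}.
$$
Then (C2) holds. The truncation is inactive up to time $N$, so $Z_n=(X_n,R_{n-1})$ almost surely. As $R_{n-1}$ is a function of the original history, the augmented and the original policies generate the same laws. Hence Theorem \ref{theo:main} extends to compact state and action spaces, with $H$ depending on the full joint law.
\end{itemize}
\end{example}

\section{Conclusion}

The theorem of \cite{bgj} rests on two facts. A best sequence of lifted actions exists, and its first term is a maximizer in the Bellman equation. The marginal laws of every policy move by lifted actions, so the value along them never increases. Neither fact requires regularity of the value functions, and both persist for compact state and action spaces.

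\end{document}
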